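\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Parallel Prony's method with nearly linear work\\ for well-conditioned nodes in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate matrix pencil method of order $n$ identifies an exponential sum
$$f(k)=\sum_{j=1}^{m}c_{j}e^{-2\pi \iota\ip{t_j}{k}},\quad k\in\Z^{d},$$
by means of a singular value decomposition of a matrix of order $N=(n+1)^d$ and an eigenvalue problem of order $m$. We show that for fixed $d$ both can be avoided. Assume that the Vandermonde matrix of the nodes has smallest singular value at least $\sigma\sqrt N$, that $1\le |c_j|\le\Gamma$, and that samples are available on a box larger by a factor $1+o(1)$. Assume also that the noise level $\nu$ is below $\sigma^3$ by a polylogarithmic factor, and that $1/\sigma$, $\Gamma$, $1/\nu$ are known and polynomially bounded in $N$. Then a randomized algorithm finds the nodes and the coefficients with $m(\log N)^{O(1)}$ samples and operations, in parallel time $O(\log N)$. No further separation condition is imposed, so clusters below the Rayleigh length are allowed. The errors are of order $\nu/(n\sigma^2)$ for the nodes and $\Gamma\nu/\sigma^3$ for the coefficients, up to polylogarithmic factors, and these powers of $\sigma$ are optimal. The algorithm solves independent windowed pencils of polylogarithmic order, whose analysis needs no gap between singular values or between eigenvalues. For exact data on the original box we obtain a deterministic algorithm whose work is, up to polylogarithmic factors, $N$ times the ratio of the extreme nonzero singular values of the Toeplitz matrix.
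\end{abstract}

\section{Introduction}
Prony's problem asks for the distinct nodes $t_j\in[0,1)^d$ and the nonzero coefficients $c_j\in\C$ of an exponential sum
\begin{equation}\label{eq_sum}
f(k)=\sum_{j=1}^{m}c_jz_j^k,\qquad z_j^k=e^{-2\pi\iota\ip{t_j}{k}},\quad k\in\Z^d,
\end{equation}
when some of its values are given. For $n\ge1$ put $I_n=\{0,\ldots,n\}^d$, $N=(n+1)^d$, and
$$T=[f(k-k')]_{k,k'\in I_n},\qquad T_\ell=[f(k-k'+e_\ell)]_{k,k'\in I_n},\qquad A=[z_j^k]_{j=1,\ldots,m,\ k\in I_n}.$$
The matrix pencil method of Ehler, Kunis, Peter and Richter \cite{EKPR} uses the samples on $\{-n,\ldots,n+1\}^d$ and applies when $A$ has rank $m$. It computes the reduced singular value decomposition (SVD) $T=U\Sigma V^*$, forms the matrices $U^*T_\ell V\Sigma^{-1}$, and diagonalizes a random linear combination of them. The joint eigenvalues give the nodes, and a least squares problem with the matrix $A^T$ gives the coefficients.

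Bosner \cite{Bosner} identified the SVD as the bottleneck of this method, replaced it by a block power iteration, and distributed the computation over a CPU and a GPU. She also bounded the effect of noise in terms of gaps and condition numbers, among them $\kappa_2(A)$. Any implementation of this kind has to produce the $Nm$ entries of $U$ and to solve a dense eigenvalue problem of order $m$, although the answer consists of only $(d+1)m$ numbers. The question of this paper is how little work and parallel time are needed for the problems on which the pencil method is reliable.

Fast Toeplitz products reduce the cost of the SVD \cite{SUC}, and the eigenvalue problem can be replaced by gradient descent \cite{FL}, but these methods still work with the whole signal subspace. Sparse Fourier transforms for off-grid frequencies do reach work nearly linear in $m$, see Price and Song \cite{PS} for $d=1$ and Jin, Liu and Song \cite{JLS} for fixed $d$. They require a separation that exceeds the Rayleigh length $1/n$ by a factor of order at least $\log m$. This excludes clusters, and also large sets of nodes at a constant multiple of the Rayleigh length. The univariate algorithms of \cite{CKPS,CCSW} need no separation, but they approximate the function rather than its parameters, and their cost is superlinear in $m$.

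We make only the following assumptions on the sum. For some $0<\sigma\le1\le\Gamma$,
\begin{equation}\label{eq_hyp}
\|A^Tb\|_2\ge\sigma\sqrt N\,\|b\|_2\quad\text{for all }b\in\C^m,\qquad 1\le|c_j|\le\Gamma,\quad j=1,\ldots,m.
\end{equation}
The lower bound on $|c_j|$ is a normalization. The first condition holds with $\sigma=1/\kappa_2(A)$ whenever the pencil method applies, because $\|A\|_2\ge\sqrt N$. For nodes separated by $(8\log d+14)/(\pi n)$ it holds with $\sigma$ depending only on $d$ \cite[Theorem 3.5]{KNS}. For clustered nodes see \cite{DB}.

Our main algorithm uses a slightly larger box than the pencil method. Choose an integer $1\le r\le n$, and let
$$n'=n+11r,\qquad J=\{-n',\ldots,n'\}^d.$$
The data are $\tilde f(k)=f(k)+\Delta f_k$, $k\in J$. The perturbation is arbitrary, but fixed before the algorithm makes its random choices. For an integer $B$ with $m\le B\le N$, we call $\nu\in(0,1]$ a noise level if
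\begin{equation}\label{eq_noise}
\varepsilon_*+\frac{\varepsilon_2}{\sqrt B}\le\nu,\qquad
\varepsilon_*=\max_t\Big|\frac1{\#J}\sum_{k\in J}\Delta f_ke^{2\pi\iota\ip kt}\Big|,\qquad
\varepsilon_2^2=\frac1{\#J}\sum_{k\in J}|\Delta f_k|^2.
\end{equation}
Since $\varepsilon_*\le\varepsilon_2$, twice the root mean square of the noise always satisfies this inequality. Distances $|t-t'|$ are taken in the maximum norm on $\mathbb R^d/\Z^d$.

As in the error analysis of \cite{Bosner}, arithmetic is exact. We use a parallel machine with shared memory, on which arithmetic operations, comparisons, elementary functions, and rounding or random choice of integers of size $N^{O(1)}$ have unit cost. The work is the total number of operations.

\begin{theorem}\label{thm_main}
For every $d$ there are a constant $C$ and a randomized algorithm with the following properties. Assume \eqref{eq_hyp} and \eqref{eq_noise}, let $n,r,B,\sigma,\Gamma,\nu$ be given, and put
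$$\rho=\frac nr\log_2\frac{2N\Gamma}{\nu}.$$
The algorithm reads at most $B\rho^C$ nonadaptively chosen samples in $J$. Its work is at most $B\rho^C$, and its parallel time is $O(\log N+(\log\rho)^C)$. With probability at least $1-1/N$ the following hold.
\begin{enumerate}
\item[(a)] If $\nu\le\sigma^2\rho^{-C}$, it produces a finite set whose Hausdorff distance from $\{t_1,\ldots,t_m\}$ is at most $\rho^C\nu/(n\sigma^2)$.
\item[(b)] If $\nu\le\sigma^3\rho^{-C}$, it returns exactly $m$ pairs $(\tilde t_j,\tilde c_j)$, and after renumbering
$$|\tilde t_j-t_j|\le\rho^C\frac{\nu}{n\sigma^2},\qquad|\tilde c_j-c_j|\le\rho^C\frac{\Gamma\nu}{\sigma^3},\qquad j=1,\ldots,m.$$
\end{enumerate}
For $B=N$ the algorithm can be taken deterministic.
\end{theorem}

Suppose that $\Gamma$ and $1/\nu$ are polynomially bounded in $N$, that $B=O(m)$, and that $r$ is of order $n/\log n$. Then $n'=(1+o(1))n$, the work is $m(\log N)^{O(1)}$, and the parallel time is $O(\log N)$, as for one fast Fourier transform (FFT). The work is thus within a polylogarithmic factor of the size of the output. Section \ref{sec_sharp} shows that no algorithm has better powers of $\sigma$ in (b).

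For exact data the box need not be enlarged. The price is work proportional to $N$ and to the condition number of $T$ on its range.

\begin{theorem}\label{thm_exact}
Assume \eqref{eq_hyp}, and let $f$ be known exactly on $\{-n,\ldots,n+1\}^d$. Let $\sigma$, $\Gamma$, and an interval $[\alpha,\kappa\alpha]$, $\alpha>0$, containing the nonzero singular values of $T$ be given. For $0<\varepsilon\le1$, a deterministic algorithm finds $m$, and all nodes and coefficients with error at most $\varepsilon$, with work $\kappa N\lambda^C$ and parallel time $\kappa\lambda^C$. Here $\lambda=\log_2(2N\Gamma/(\sigma\varepsilon))$, and $C$ depends only on $d$.
\end{theorem}

Solving small eigenvalue problems in local frequency windows is the idea of filter diagonalization, due to Wall and Neuhauser \cite{WN} and Mandelshtam and Taylor \cite{MT}. Tikhonov regularization was used for its bivariate version in \cite{CMS}. Univariate local methods are analyzed in \cite{Stroschein,FZ}. The difficulty with a local problem is that nodes enter it with weights of all sizes. Its matrix has no well-defined numerical rank, and its eigenvalues may be spurious. We put an additional window into one matrix of the pencil only, and prove that all spurious eigenvalues then stay near the origin. The others approximate the values of the window at the nodes, with an error linear in the noise (Lemmas \ref{lem_pencil} and \ref{lem_local}). The sparse Fourier transform that supplies the local data is standard \cite{GMS,HIKP}, and we prove the version that we need.

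\section{Choice of a localized basis}\label{sec_basis}
In the monomial basis every entry of $T$ depends on every node. We first pass to a basis in which the data are sparse and each node has only a local influence.

Constants in $O(\cdot)$ depend only on $d$. We write $X\lesssim Y$ if $X\le\rho^{C'}Y$ with $C'$ depending only on $d$. Note that $\rho\ge2$. We abbreviate $\chi(x)=e^{2\pi\iota x}$. The degree of a trigonometric polynomial is the largest maximum norm of its frequencies.

\subsection{Windows and the grid}
Fix a prime $P$ with $10dn'<P<20dn'$. It does not depend on the data, and we regard it as given. Let $\G=P^{-1}\Z^d/\Z^d$. Then $m\le N\le P^d=O(N)$. Put
\begin{equation}\label{eq_L}
L=3\Big\lceil\log_2\frac{\Gamma P^d}{\nu}\Big\rceil,\qquad\omega=4^{-L}\le\Big(\frac{\nu}{\Gamma P^d}\Big)^6.
\end{equation}
For an integer $b\ge1$ define the window
$$\psi_b(t)=\prod_{\ell=1}^d\left(\frac{\sin\pi bt(\ell)}{b\sin\pi t(\ell)}\right)^{2L}.$$
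This is a product of powers of normalized Fej\'er kernels. It is even, its degree is $L(b-1)$, and its Fourier coefficients are nonnegative with sum $1$. Moreover $0\le\psi_b\le1$, and
\begin{equation}\label{eq_window}
\psi_b(t)\le\omega\quad\text{if }|t|\ge1/b,\qquad\psi_b(t)\ge0.9\quad\text{if }20dL(b-1)|t|\le1.
\end{equation}
The first bound follows from $|\sin\pi x|\ge2|x|$ for $|x|\le1/2$. For the second, each factor is an average of numbers $\cos2\pi kt(\ell)\ge1-\pi^2/(200d^2)$. Our main window is
$$\psi=\psi_\beta,\qquad\beta=\lfloor r/L\rfloor+1,\qquad h=1/\beta.$$
Its degree is at most $r$, and $1/n'\le h<L/r=O(\rho/n)$. Thus a ball of radius $O(h)$ contains $\lesssim1$ points of $\G$.

For an integer $q\ge0$ with $q+2r\le n'$ let
$$K_q(t)=P^{-d}\psi(t)\sum_{\|k\|_\infty\le q+r}\chi(\ip kt)=P^{-d}\sum_kw_q(k)\chi(\ip kt).$$
The kernel $K_q$ is real and even, and $|K_q|\le\psi$. Its coefficients satisfy $0\le w_q\le1$. They equal $1$ for $\|k\|_\infty\le q$ and vanish for $\|k\|_\infty>q+2r$. Since $P>2n'$, orthogonality of the characters of $\G$ gives
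\begin{equation}\label{eq_reproduce}
\sum_{u\in\G}p(u)K_q(t-u)=p(t)\quad\text{if }\deg p\le q,
\end{equation}
and also
\begin{equation}\label{eq_norms}
\sum_{u\in\G}K_q(t-u)^2\le1,\qquad\big\|[K_q(u-v)]_{u,v\in\G}\big\|_2\le1.
\end{equation}
We use the two kernels
$$\Phi=K_{\lceil n/2\rceil+r},\qquad\Psi=K_{n+9r},$$
and write $w=w_{n+9r}$, which is supported in $J$.

The windows and kernels have closed forms, and so do their coefficients. By inclusion and exclusion, the coefficients of index at most $k$ of one factor of $\psi_b$ have the sum
$$b^{-2L}\sum_i(-1)^i\binom{2L}{i}\binom{k+L(b-1)-ib+2L}{2L},$$
taken over $0\le i\le2L$ with $ib\le k+L(b-1)$. Hence any single value of $w$, or coefficient of $\psi_b$, costs $L^{O(1)}$ operations and parallel time $O(\log L)$. No tables of length $n$ are needed.

The exact data in the new basis are
\begin{equation}\label{eq_F}
F(u)=P^{-d}\sum_{k\in J}w(k)f(k)\chi(\ip ku)=\sum_{j=1}^mc_j\Psi(u-t_j),\qquad u\in\G.
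\end{equation}
By \eqref{eq_reproduce},
\begin{equation}\label{eq_quadrature}
\sum_{u\in\G}p(u)F(u)=\sum_{j=1}^mc_jp(t_j)\quad\text{if }\deg p\le n+9r.
\end{equation}
Let $\tilde F$ be defined by the first sum in \eqref{eq_F} with $\tilde f$ in place of $f$. The difference $\tilde F-F$ is the restriction to $\G$ of the convolution of $\Psi$ with $\sum_k\Delta f_k\chi(\ip kt)$. As $\int|\Psi|\le(2h)^d+\omega$, this and Parseval's identity give
\begin{equation}\label{eq_Fnoise}
\|\tilde F-F\|_\infty\le((2hP)^d+1)\nu,\qquad\|\tilde F-F\|_2\le\varepsilon_2\le\sqrt B\,\nu.
\end{equation}

\subsection{Sparse Fourier transform}
For $B=N$ we can compute $\tilde F$ by one FFT. For smaller $B$ we use the hashing technique of \cite{GMS,HIKP}.

\begin{lemma}\label{lem_sfft}
With $\lesssim B$ nonadaptive samples, work $\lesssim B$ and parallel time $O(\log(N\rho))$, one can compute a vector $\hat F$ on $\G$ with $\lesssim B$ nonzero entries such that, with probability at least $1-1/N$,
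\begin{equation}\label{eq_Fhat}
\|\hat F-F\|_\infty\le\nu_1,\qquad\text{where }\nu_1=((2hP)^d+41)\nu\lesssim\nu.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of grid points at distance less than $h$ from a node, and let $B'=4B(2hP+1)^d$. Outside $\mathcal S$ we have $|F|\le m\Gamma\omega$. So \eqref{eq_L} and \eqref{eq_Fnoise} imply
$$\#\mathcal S\le B',\qquad\sum_{u\notin\mathcal S}|\tilde F(u)|^2\le B'\nu^2,\qquad\omega\|\tilde F\|_1\le\nu.$$
Let $\mathcal V\subset\Z^d$ consist of $0$ and the vectors $2^ie_\ell$ with $0\le i\le\lceil\log_2P\rceil$, $1\le\ell\le d$. Let $b$ be the smallest positive integer with $(5/b)^dB'(\#\mathcal V+1)\le1/10$. Then $b^d\lesssim B$. If $b>P$, a full FFT is within the budget, so assume $b\le P$.

Regard $y=w\tilde f$, extended by zero, as a function on $(\Z/P\Z)^d$. Then $y(k)=\sum_u\tilde F(u)\chi(-\ip ku)$. In one round we choose a matrix $Z\in(\Z/P\Z)^{d\times d}$ and a vector $a\in(\Z/P\Z)^d$, uniformly and independently. With $\varphi_k$ the Fourier coefficients of $\psi_b$, put
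\begin{align*}
U_v(x)&=\sum_k\varphi_k\,y(Z^Tk+a+v)\chi(\ip kx)\\
&=\sum_{u\in\G}\tilde F(u)\chi(-\ip{a+v}u)\psi_b(x-Zu),\qquad v\in\mathcal V.
\end{align*}
We evaluate the first sum by FFT on a uniform grid $X$ with between $10dLb$ and $20dLb$ points per axis.

Fix $u\in\G$, and let $x_u\in X$ be nearest to $Zu$. Then $\psi_b(x_u-Zu)\ge0.9$. Say that $u'\ne u$ collides with $u$ if $|Z(u'-u)|<2/b$. Since $P$ is prime, $Z(u'-u)$ is uniform on $\G$, so a collision has probability at most $(5/b)^d$. The points $u'\ne u$ that do not collide contribute at most $\omega\|\tilde F\|_1\le\nu$ to $U_v(x_u)$. The probability that some point of $\mathcal S$ collides is at most $(5/b)^dB'$. The contribution of the colliding points outside $\mathcal S$ has mean square at most $(5/b)^dB'\nu^2$, as one sees by averaging first over $a$ and then over $Z$. By Markov's inequality and the choice of $b$, with probability at least $9/10$,
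\begin{equation}\label{eq_good}
\big|U_v(x_u)-\tilde F(u)\chi(-\ip{a+v}u)\psi_b(x_u-Zu)\big|\le2\nu\quad\text{for all }v\in\mathcal V.
\end{equation}

Suppose that \eqref{eq_good} holds and $|\tilde F(u)|\ge40\nu$. The argument of $U_0(x_u)/U_v(x_u)$ then gives $\ip vu$ modulo $1$ with error at most $1/16$. An estimate of $u(\ell)$ with error at most $2^{-i}/16$, together with such an estimate of $2^{i+1}u(\ell)$, gives $u(\ell)$ with error at most $2^{-i-1}/16$. Hence $u$ is determined in $O(\log P)$ steps. We apply this decoding at every $x\in X$ and call the results candidates.

We run $O(\log P)$ independent rounds in parallel. By Hoeffding's inequality and a union bound, with probability at least $1-P^{-d}$ every $u\in\G$ satisfies \eqref{eq_good} in more than half of the rounds. In that case every $u$ with $|\tilde F(u)|\ge40\nu$ is a candidate. For a candidate $u$ let $\hat F(u)$ be the median over the rounds of $U_0(x_u)\chi(\ip au)/\psi_b(x_u-Zu)$, taken separately for the real and imaginary parts. It differs from $\tilde F(u)$ by less than $4\nu$. Put $\hat F=0$ elsewhere. Then $\|\hat F-\tilde F\|_\infty\le40\nu$, and \eqref{eq_Fnoise} gives \eqref{eq_Fhat}. The cost bounds follow from $\#X\lesssim B$, since FFTs and sorting \cite{Cole} take logarithmic parallel time.
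\end{proof}

\section{Parallel algorithm}\label{sec_alg}
The algorithm computes $\hat F$, solves one small pencil problem for each grid point near its support, removes repeated nodes, and solves one small least squares problem for each node. Within each stage the small problems are independent.

\subsection{Local pencils}
For $x\in\G$ let $\Omega_x=\{u\in\G:|u-x|<2h\}$. Its cardinality $M$ does not depend on $x$, and $M\lesssim1$. For a function $g$ on the torus define the $M\times M$ matrix
\begin{equation}\label{eq_Hhat}
\hat H_g=\Big[\sum_{v\in\G,\ |v-x|<3h}\Phi(u-v)\,g(v)\hat F(v)\,\Phi(v-u')\Big]_{u,u'\in\Omega_x}.
\end{equation}
For $g\equiv1$ we write $\hat H$. This matrix takes the place of $T$. The matrices $T_\ell$ are replaced by $\hat H_{g_0},\ldots,\hat H_{g_d}$, where
$$g_0(t)=\psi(t-x),\qquad g_\ell(t)=\psi(t-x)\chi\big(s(t(\ell)-x(\ell))\big),\qquad s=\max\{1,\lfloor\beta/4\rfloor\}.$$
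We have $\beta/8\le s\le r$, so these functions have degree at most $2r$.

Let $\Theta$ be the set of all $(dM+1)$-th roots of unity, and fix distinct $\theta_0,\ldots,\theta_d\in\Theta$. The tolerances are
\begin{equation}\label{eq_tol}
\begin{gathered}
\xi=4\nu_1,\qquad\eta=\frac{36M^2\xi}{\sigma^2},\qquad\gamma=(d+1)(dM+1)^d,\\
\eta_1=10\gamma^2M\eta,\qquad\zeta=32dh\eta_1.
\end{gathered}
\end{equation}
They are computable from the input, and satisfy $\eta_1\lesssim\nu/\sigma^2$ and $\zeta\lesssim\nu/(n\sigma^2)$. Hence, for large $C$, the hypotheses of Theorem \ref{thm_main} give
\begin{equation}\label{eq_small}
\eta_1\le\frac1{32d}\quad\text{in cases (a) and (b)},\qquad\zeta<\frac{\sigma}{20dn}\quad\text{in case (b)}.
\end{equation}
The first inequality implies $\nu\le\sigma^2$, $4M\eta\le1/8$ and $\zeta\le h$.

\begin{algorithm}[ht]
\caption{Local matrix pencil at the grid point $x$}\label{alg_local}
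\KwIn{$\hat F(v)$ for $|v-x|<3h$}
\KwOut{a list of approximate nodes}
Build $\hat H$ and $\hat H_{g_0},\ldots,\hat H_{g_d}$\;
$R=(\hat H^*\hat H+16\xi^2I)^{-1}\hat H^*$, and $S_\ell=\hat H_{g_\ell}R$ for $\ell=0,\ldots,d$\;
\ForEach{$\theta\in\Theta$}{
Compute the eigenvalues of $C_\theta=S_0+\frac1{4d}\sum_{\ell=1}^d\theta^\ell S_\ell$ with error at most $\eta$\;
Let $\mathcal L_\theta$ be the list of computed values of modulus at least $1/2$\;
}
\ForEach{$(\lambda_0,\ldots,\lambda_d)\in\mathcal L_{\theta_0}\times\cdots\times\mathcal L_{\theta_d}$}{
Find $Q(\theta)=\sum_{\ell=0}^dq_\ell\theta^\ell$ with $Q(\theta_i)=\lambda_i$, $i=0,\ldots,d$\;
\If{$\dist(Q(\theta),\mathcal L_\theta)\le8\gamma M\eta$ for all $\theta\in\Theta$}{
output $x+\frac1{2\pi s}(\arg q_1,\ldots,\arg q_d)$, where $\arg\in(-\pi,\pi]$\;
}
}
\end{algorithm}

Algorithm \ref{alg_local} makes no rank decision and computes no eigenvectors. The coordinates of a node are matched by comparing several linear combinations, as in the classical reconstruction of a finite set from its projections \cite{Renyi}. We run it for all $x\in\G$ at distance less than $3h$ from the support of $\hat F$. The union of the outputs is the set in Theorem \ref{thm_main}(a).

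\subsection{Merging and local least squares}
For part (b) we order the output points arbitrarily, and delete every point that lies within $2\zeta$ of an earlier one. Call the remaining points $\tilde t_j$. For each $j$ let
$$\Omega^{(j)}=\{u\in\G:|u-\tilde t_j|<2h\},\qquad\mathcal I_j=\{i:|\tilde t_i-\tilde t_j|<4h\}.$$
With $\zeta'=2\pi dn'\zeta$, we find the vector $(b_i)_{i\in\mathcal I_j}$ that minimizes
\begin{equation}\label{eq_ls}
\sum_{u\in\Omega^{(j)}}\Big|\hat F(u)-\sum_{i\in\mathcal I_j}b_i\Psi(u-\tilde t_i)\Big|^2+\zeta'^2\sum_{i\in\mathcal I_j}|b_i|^2,
\end{equation}
and keep only its component $\tilde c_j=b_j$.

\subsection{Work and parallel time}\label{sec_cost}
We use two known results. First, the inverse and the characteristic polynomial of a matrix of order $M$ can be computed with work $M^{O(1)}$ in parallel time $O(\log^2M)$ \cite{Csanky}. Second, all zeros of a polynomial of degree $M$ whose zeros lie in the unit disc can be approximated within $2^{-b}$ with work $(Mb)^{O(1)}$ in parallel time $(\log(Mb))^{O(1)}$ \cite{Neff,Pan}.

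We have $\|R\|_2\le1/(8\xi)$ and $\eta\ge\nu$, hence $\|C_\theta\|_2/\eta\le2^{O(L)}$. After scaling, $b=O(L)$ bits therefore suffice for the eigenvalues. The second loop of Algorithm \ref{alg_local} has at most $M^{d+1}$ independent cases. So one call has work $\lesssim1$ and parallel time $O((\log\rho)^{O(1)})$, and there are $\lesssim B$ calls.

We show in the next section that every output of the call at $x$ lies within $2h$ of $x$, and that $\#\mathcal I_j\lesssim1$. Thus each point is compared with $\lesssim1$ others in the merging step, and each problem \eqref{eq_ls} has size $\lesssim1$. Entries of $\hat F$ and outputs of neighboring calls are found by sorting and binary search, in parallel time $O(\log(N\rho))$. With Lemma \ref{lem_sfft} this gives the cost bounds of Theorem \ref{thm_main}. A stage that would exceed these bounds, because \eqref{eq_Fhat} or \eqref{eq_small} fails, is stopped.

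\section{Numerical analysis}\label{sec_analysis}
In this section $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors.

\subsection{A regularized pencil without gaps}
In the following lemma $H$ may be singular or have singular values of any size. The noise in $\hat K$ is multiplied by $R$, which can produce a perturbation of constant norm. Nevertheless the eigenvalues away from the origin have errors proportional to $\xi$.

\begin{lemma}\label{lem_pencil}
Let $H,\hat H,\hat K\in\C^{M\times M}$ and $Y\in\C^{M\times p}$. Let $D$ and $G$ be diagonal $p\times p$ matrices with $\|D^{-1}\|\le1$ and $\|G\|\le2$. Suppose that, for some $\xi>0$,
$$\|\hat H-H\|\le\xi,\qquad\|Y^THY-D\|\le\xi,\qquad\|\hat K-HYGD^{-1}Y^TH\|\le\xi.$$
Put $R=(\hat H^*\hat H+16\xi^2I)^{-1}\hat H^*$, and let $\eta\ge2\xi(1+17\|Y\|^2)$.
\begin{enumerate}
\item[(i)] Every eigenvalue of $\hat KR$ of modulus at least $1/4$ is within $\eta$ of a diagonal entry of $G$. If $p=0$, there is no such eigenvalue.
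\item[(ii)] If $|G_{jj}|\ge1/2$ and $3p\eta\le1/4$, then $\hat KR$ has an eigenvalue within $3p\eta$ of $G_{jj}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The SVD of $\hat H$ shows that
$$\|R\|\le\frac1{8\xi},\qquad\|\hat HR\|\le1,\qquad\|R\hat H\|\le1,\qquad\|\hat HR\hat H-\hat H\|\le2\xi.$$
Replacing $\hat H$ by $H$ gives
\begin{equation}\label{eq_HRH}
\|HR\|\le\tfrac98,\qquad\|RH\|\le\tfrac98,\qquad\|HRH-H\|\le2\xi+3\xi+\tfrac18\xi\le6\xi.
\end{equation}
Let $E=\hat K-HYGD^{-1}Y^TH$. For $|\lambda|\ge1/4$ we have $\|ER/\lambda\|\le1/2$, so we may define
$$R_\lambda=R(I-ER/\lambda)^{-1}=R+R(I-ER/\lambda)^{-1}(E/\lambda)R.$$
The second term has a factor $R$ at each end. Therefore \eqref{eq_HRH} yields
$$\|HR_\lambda H-H\|\le6\xi+(9/8)^2\cdot2\cdot4\xi\le17\xi.$$
It follows that
$$GD^{-1}Y^THR_\lambda HY=G+\Delta(\lambda),\qquad\|\Delta(\lambda)\|\le2(\xi+17\xi\|Y\|^2)\le\eta,$$
and $\Delta$ is holomorphic in a neighborhood of $\{|\lambda|\ge1/4\}$. Now
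$$\lambda I-\hat KR=\big(\lambda I-HYGD^{-1}Y^THR_\lambda\big)(I-ER/\lambda).$$
By Sylvester's determinant identity, a number $\lambda$ with $|\lambda|\ge1/4$ is thus an eigenvalue of $\hat KR$ if and only if
$$\det(\lambda I_p-G-\Delta(\lambda))=0.$$
As $G$ is diagonal, this proves (i).

For (ii), consider the circles with center $G_{jj}$ and radii $3\eta,6\eta,\ldots,3p\eta$. Each of the other $p-1$ diagonal entries is within $\eta$ of at most one of them. So one circle has distance greater than $\eta$ from all diagonal entries. Its closed disc lies in $\{|\lambda|\ge1/4\}$. For $0\le\tau\le1$ the function $\det(\lambda I_p-G-\tau\Delta(\lambda))$ does not vanish on this circle. By the argument principle its number of zeros inside is independent of $\tau$, and for $\tau=0$ it is positive.
\end{proof}

\subsection{Errors in the nodes}
From now on assume \eqref{eq_Fhat} and the first inequality in \eqref{eq_small}.

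We begin by constructing localized Lagrange polynomials. By \eqref{eq_hyp}, the $j$-th column of the pseudoinverse $A^+$ has Euclidean norm at most $1/(\sigma\sqrt N)$, and so the sum of the moduli of its entries is at most $1/\sigma$. It is the coefficient vector of a trigonometric polynomial with frequencies in $-I_n$ whose value at $t_i$ is $\delta_{ij}$. Multiply this polynomial by $\chi(\ip{k_0}{t-t_j})\psi(t-t_j)$, where $k_0=\lfloor n/2\rfloor(1,\ldots,1)$. The result $\pi_j$ satisfies
\begin{equation}\label{eq_dual}
\deg\pi_j\le\lceil n/2\rceil+r,\qquad\pi_j(t_i)=\delta_{ij}\quad(1\le i\le m),\qquad|\pi_j(t)|\le\frac{\psi(t-t_j)}\sigma.
\end{equation}
These polynomials are used only in the analysis.

Fix $x\in\G$. Let $\mathcal N_x=\{j:|t_j-x|<h\}$, and define
\begin{equation}\label{eq_Qj}
Q_j(\theta)=\psi(t_j-x)\Big(1+\frac1{4d}\sum_{\ell=1}^d\chi\big(s(t_j(\ell)-x(\ell))\big)\theta^\ell\Big),\qquad j\in\mathcal N_x.
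\end{equation}

\begin{lemma}\label{lem_local}
We have $\#\mathcal N_x\le M$. For each $\theta\in\Theta$, every element of $\mathcal L_\theta$ is within $2\eta$ of $Q_j(\theta)$ for some $j\in\mathcal N_x$. If $|t_j-x|\le1/(2P)$, then $j\in\mathcal N_x$, and $\mathcal L_\theta$ contains an element within $4M\eta$ of $Q_j(\theta)$.
\end{lemma}

\begin{proof}
Let $g=g_0+\frac1{4d}\sum_{\ell=1}^d\theta^\ell g_\ell$. Then $C_\theta=\hat H_gR$, $g(t_j)=Q_j(\theta)$ and $|g|\le\frac54g_0$. Define $H$ and $H_g$ like $\hat H$ and $\hat H_g$ in \eqref{eq_Hhat}, but with $F$ in place of $\hat F$ and with $v$ running over all of $\G$. The function $v\mapsto\Phi(u-v)g(v)\Phi(v-u')$ has degree at most $2\lceil n/2\rceil+8r\le n+9r$. So \eqref{eq_quadrature} gives
\begin{equation}\label{eq_H}
H=\sum_{i=1}^mc_ia_ia_i^T,\qquad H_g=\sum_{i=1}^mc_ig(t_i)a_ia_i^T,\qquad a_i=[\Phi(t_i-u)]_{u\in\Omega_x}.
\end{equation}
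Here $\|a_i\|\le1$ by \eqref{eq_norms}. Also by \eqref{eq_norms}, replacing $\hat F$ by $F$ in \eqref{eq_Hhat} changes the matrix by at most $\nu_1\|g\|_\infty$. In each omitted term $|u-v|>h$, so these terms change it by at most $MP^dm\Gamma\omega\|g\|_\infty\le\nu\|g\|_\infty$. Hence
\begin{equation}\label{eq_Herr}
\|\hat H-H\|\le2\nu_1,\qquad\|\hat H_g-H_g\|\le\tfrac52\nu_1.
\end{equation}

For $j\in\mathcal N_x$ let $y_j=[\pi_j(u)]_{u\in\Omega_x}$, so that $\|y_j\|\le\sqrt M/\sigma$. Outside $\Omega_x$ we have $|\pi_j(u)|\le\omega/\sigma$. From \eqref{eq_reproduce}, \eqref{eq_dual} and \eqref{eq_H} we obtain
\begin{equation}\label{eq_biorth}
|a_i^Ty_j-\delta_{ij}|\le\frac{P^d\omega}\sigma\quad(1\le i\le m),\qquad\|Hy_j-c_ja_j\|\le\omega_1:=\frac{\Gamma P^{2d}\omega}\sigma.
\end{equation}
The matrix $[a_i^Ty_j]_{i,j\in\mathcal N_x}$ is within $\omega_1<1$ of the identity. So the vectors $y_j\in\C^M$ are linearly independent, and $\#\mathcal N_x\le M$.

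Let $Y$ have the columns $y_j$, and let $D=\diag(c_j)$ and $G=\diag(g(t_j))$, where $j\in\mathcal N_x$. Then $\|Y\|\le M/\sigma$. By \eqref{eq_biorth}, each entry of $Y^THY-D$ has modulus at most $2\sqrt M\omega_1/\sigma$. Further,
$$HYGD^{-1}Y^TH=\sum_{j\in\mathcal N_x}c_jg(t_j)\Big(\frac{Hy_j}{c_j}\Big)\Big(\frac{Hy_j}{c_j}\Big)^T.$$
Each term differs from the corresponding term of $H_g$ in \eqref{eq_H} by at most $4\omega_1$. For $i\notin\mathcal N_x$ we have $|g(t_i)|\le\frac54\omega$, so the remaining terms of $H_g$ have total norm at most $\omega_1$. Using \eqref{eq_L}, $M\le P^d$ and $\nu\le\sigma^2$, we conclude that
$$\|Y^THY-D\|\le\frac{2M^{3/2}\omega_1}\sigma\le\nu,\qquad\|H_g-HYGD^{-1}Y^TH\|\le5M\omega_1\le\nu.$$
Together with \eqref{eq_Herr}, this verifies the hypotheses of Lemma \ref{lem_pencil} for $\hat K=\hat H_g$ and the tolerances \eqref{eq_tol}.

An element of $\mathcal L_\theta$ is within $\eta$ of an eigenvalue of modulus at least $1/4$, so part (i) gives the second assertion. If $|t_j-x|\le1/(2P)<h$, then $|Q_j(\theta)|\ge0.9\cdot\frac34>\frac58$ by \eqref{eq_window}. Part (ii) gives a computed eigenvalue within $4M\eta\le1/8$ of $Q_j(\theta)$. Its modulus is at least $1/2$, so it belongs to $\mathcal L_\theta$.
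\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(a)]
For a polynomial $Q$, let $\|Q\|_1$ be the sum of the moduli of its coefficients. Distinct points of $\Theta$ are at least $4/(dM+1)$ apart. By Lagrange's formula, a polynomial of degree at most $d$ that is bounded by $1$ at $d+1$ points of $\Theta$ satisfies $\|Q\|_1\le\gamma$.

Suppose that $Q$ passes the test in Algorithm \ref{alg_local}. By Lemma \ref{lem_local}, for each $\theta\in\Theta$ there is $j\in\mathcal N_x$ with
$$|Q(\theta)-Q_j(\theta)|\le10\gamma M\eta,\qquad|Q_j(\theta)|\ge\tfrac12-2\eta.$$
Since $\#\Theta>d\,\#\mathcal N_x$, one index $j$ occurs for $d+1$ values of $\theta$. For this index
\begin{equation}\label{eq_close}
\|Q-Q_j\|_1\le\eta_1,\qquad\psi(t_j-x)\ge\tfrac14.
\end{equation}

We claim that \eqref{eq_close} forces the output belonging to $Q$ to lie within $\zeta$ of $t_j$. For $\ell\ge1$, the coefficient of $\theta^\ell$ in \eqref{eq_Qj} has modulus at least $1/(16d)$ and argument $2\pi s(t_j(\ell)-x(\ell))$. Modulo $2\pi$, the argument of $q_\ell$ differs from this by at most
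$$\arcsin(16d\eta_1)\le\min\{\pi/6,\ 8\pi d\eta_1\}.$$
If $s=1$, the choice of the branch does not matter on the torus. If $s>1$, then $2\pi s|t_j-x|<2\pi sh\le\pi/2$, and the principal branch is the correct one. In both cases the error is at most $4d\eta_1/s\le\zeta$. So every output is within $\zeta$ of a node, and within $2h$ of $x$.

Conversely, fix a node $t_j$ and a grid point $x$ with $|t_j-x|\le1/(2P)$. By Lemma \ref{lem_local}, one of the polynomials $Q$ formed at $x$ satisfies $\|Q-Q_j\|_1\le4\gamma M\eta$. It passes the test, because $\dist(Q(\theta),\mathcal L_\theta)\le4(\gamma+1)M\eta$. It also satisfies \eqref{eq_close}, so it gives an output within $\zeta$ of $t_j$. Finally, the call at this $x$ is actually made. Otherwise $\hat F(v)=0$ for $|v-x|<3h$, so all $C_\theta$ vanish and all lists $\mathcal L_\theta$ are empty, contrary to Lemma \ref{lem_local}.
\end{proof}

\subsection{Errors in the coefficients}
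\begin{proof}[Proof of Theorem \ref{thm_main}(b)]
Apply \eqref{eq_hyp} to the difference of two coordinate vectors. Since $|z_i^k-z_j^k|\le2\pi dn|t_i-t_j|$ for $k\in I_n$, we get from \eqref{eq_small}
$$|t_i-t_j|\ge\frac{\sigma}{5dn}>4\zeta,\qquad i\ne j.$$
Hence two outputs are within $2\zeta$ of each other if and only if they approximate the same node. After merging exactly one point remains for each node, and $|\tilde t_j-t_j|\le\zeta$.

Fix $j$. Each $i\in\mathcal I_j$ belongs to $\mathcal N_x$ for a grid point $x$ within $6h$ of $\tilde t_j$. So $\#\mathcal I_j\lesssim1$ by Lemma \ref{lem_local}. If $i\notin\mathcal I_j$ and $u\in\Omega^{(j)}$, then $|u-t_i|\ge h$, and $|\Psi(u-t_i)|\le\omega$. Bernstein's inequality gives
\begin{equation}\label{eq_bernstein}
|\Psi(u-\tilde t_i)-\Psi(u-t_i)|\le\zeta'.
\end{equation}
Note that $\nu_1\le\zeta'\lesssim\nu/\sigma^2$. By \eqref{eq_F}, \eqref{eq_Fhat} and \eqref{eq_bernstein}, the value of \eqref{eq_ls} at $b_i=c_i$ is $\lesssim(\Gamma\zeta')^2$. The minimizer therefore has $\|b\|\lesssim\Gamma$, and all its residuals are $\lesssim\Gamma\zeta'$.

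Put $b_i=0$ for $i\notin\mathcal I_j$, and let $\Xi(u)=\sum_{i=1}^m(c_i-b_i)\Psi(u-t_i)$. A second use of \eqref{eq_Fhat} and \eqref{eq_bernstein} shows that $|\Xi(u)|\lesssim\Gamma\zeta'$ on $\Omega^{(j)}$. At the other grid points $|\Xi(u)|\lesssim m\Gamma$ and $|\pi_j(u)|\le\omega/\sigma$. By \eqref{eq_reproduce} and \eqref{eq_dual},
$$|c_j-\tilde c_j|=\Big|\sum_{u\in\G}\pi_j(u)\Xi(u)\Big|\lesssim\frac{\Gamma\zeta'}\sigma+\frac{P^dm\Gamma\omega}\sigma\lesssim\frac{\Gamma\nu}{\sigma^3}.$$
The cost was bounded in Section \ref{sec_cost}. Only Lemma \ref{lem_sfft} uses random choices, and for $B=N$ we may take $\hat F=\tilde F$ instead.
\end{proof}

\subsection{Sharpness of the error bounds}\label{sec_sharp}
The powers of $\sigma$ are attained by two close nodes. This is the simplest case of the lower bounds of Batenkov, Goldman and Yomdin \cite{BGY}, and we recall the example. For $0<\delta\le1/10$ and $1\le a\le2$ take
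$$t_1=\frac{a\delta}ne_1,\qquad t_2=-\frac\delta{an}e_1,\qquad c_1=\frac5{1+a^2},\qquad c_2=\frac{5a^2}{1+a^2}.$$
Then \eqref{eq_hyp} holds with $\Gamma=4$ and $\sigma$ of order $\delta$. The moments of orders $0$, $1$ and $2$ do not depend on $a$. So Taylor's formula gives $\partial f(k)/\partial a=O(\delta^3)$ uniformly for $k\in J$.

Let $\nu\le\delta^3$, and change $a$ by a small constant multiple of $\nu/\delta^3$. Each sample changes by at most $\nu/2$, so the two sums cannot be distinguished at noise level $\nu$. But the nodes move by an amount of order $\nu/(n\sigma^2)$, and the coefficients by an amount of order $\nu/\sigma^3$. When $\nu$ is of order $\sigma^3$, the nodes move by a fixed fraction of their distance.

\section{The original sampling set}
It remains to remove the enlargement of the box for exact data. We extend the samples by linear recurrences. Each extension supplies the right-hand sides for recurrences that reach twice as far, so $O(\log(2n))$ linear systems with the matrix $T$ suffice.

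\begin{proof}[Proof of Theorem \ref{thm_exact}]
We have $T=A^T\diag(c_j)\bar A$. By \eqref{eq_hyp}, $T$ has rank $m$ and $\|T^+\|\le1/(N\sigma^2)$. For $v\in\Z^d$ put
$$f_v=[f(k-v)]_{k\in I_n}=A^T\diag(c_j)[z_j^{-v}]_{j=1}^m,\qquad x_v=T^+f_v.$$
The vector $f_v$ is in the range of $T$, and $A^T\diag(c_j)$ is injective. Hence $\bar Ax_v=[z_j^{-v}]_j$, and therefore
\begin{equation}\label{eq_rec}
f(k-v)=\sum_{k'\in I_n}x_v(k')f(k-k')\qquad\text{for all }k\in\Z^d.
\end{equation}

Suppose that $f$ is known on $E_p=\{-n,\ldots,n+p\}^d$. Initially $p=1$. For the $2^d$ vectors $v\in\{-p,n\}^d$ the entries of $f_v$ are known. Once $x_v$ is found, the right-hand side of \eqref{eq_rec} can be evaluated by FFT for all $k\in\{0,\ldots,n+p\}^d$. In each coordinate $k-v$ ranges over $\{p,\ldots,n+2p\}$ or $\{-n,\ldots,p\}$, so we obtain $f$ on $E_{2p}$. After $i_0=\lceil\log_2(22n)\rceil$ such steps, $f$ is known on $\{-n,\ldots,23n\}^d$.

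We apply $T^+$ approximately, by the Chebyshev iteration for the normal equations. For $0<\epsilon_0\le1/2$ there is a polynomial $q$ of degree $O(\kappa\log(1/\epsilon_0))$ with $|1-\mu q(\mu)|\le\epsilon_0$ for $\mu\in[\alpha^2,\kappa^2\alpha^2]$. For every vector $y$ it satisfies
$$\|q(T^*T)T^*y-T^+y\|\le\epsilon_0\|T^+y\|.$$
The matrix $T$ is known exactly, and a product with $T$ or $T^*$ has work $O(N\log N)$ and parallel time $O(\log N)$.

We have $|f|\le N\Gamma$ and $\|x_v\|_1\le N\Gamma/\sigma^2$. Suppose that the values on $E_p$ have errors at most $\epsilon$, where $\epsilon_0\le\epsilon\le1$. Then the computed $x_v$ has error at most $3N\Gamma\epsilon/\sigma^2$ in the $1$-norm, and the values on $E_{2p}$ have errors at most $7(N\Gamma/\sigma)^2\epsilon$. So with
$$\epsilon_0=\frac\nu2\big(7(N\Gamma/\sigma)^2\big)^{-i_0}$$
all final errors are at most $\nu/2$. Take $\nu=2^{-C'\lambda}$ with a large constant $C'$ depending on $d$. Then $\log(1/\epsilon_0)=O(\lambda^2)$, and the extension has work $\kappa N\lambda^{O(1)}$ and parallel time $\kappa\lambda^{O(1)}$.

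Let $k_1=11n(1,\ldots,1)$. The function $k\mapsto f(k+k_1)$ has the same nodes as $f$, and its coefficients $c_jz_j^{k_1}$ have the same moduli as the $c_j$. It is now known on $\{-12n,\ldots,12n\}^d$ at noise level $\nu$. Apply the deterministic case of Theorem \ref{thm_main}(b) with $r=n$ and $B=N$, so that $\rho\le(C'+1)\lambda$. Multiply the $j$-th computed coefficient by $\chi(\ip{k_1}{\tilde t_j})$, which adds an error $O(n\Gamma|\tilde t_j-t_j|)$. For large $C'$ the hypothesis of (b) holds and all errors are at most $\varepsilon$.
\end{proof}

\section{Conclusion}
In fixed dimension, a well-conditioned Vandermonde matrix and a slightly larger sampling box make Prony's problem local. The global SVD and eigenvalue problem can then be replaced by independent pencils of polylogarithmic order. Under the assumptions of Theorem \ref{thm_main}, with polynomially bounded parameters, the work is nearly linear in the number of terms and the parallel time is logarithmic in $N$. The amplification of noise has the optimal dependence on $\sigma$.

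These results are asymptotic and assume exact arithmetic. The exponent $C$ grows with $d$, we have not tried to minimize it, and we report no numerical tests. On the original sampling box we treated only exact data, with work proportional to $\kappa$. Whether a polylogarithmic dependence on $\kappa$ is possible there for $d\ge2$ remains open.

\end{document}
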